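# Exact Limits of Multi-arm Generalization when Features Are Masked and Arms Opt Out

Claude

*Autonomous unpublished manuscript*

## Abstract

PreFeRMAB (Zhao et al., 2024) pretrains one actor for all arms of a restless bandit, with a Lagrangian generalization error of $\tilde O(M^{-1/2})$ after $M$ training arms. That guarantee leaves out two ingredients of the model's own experiments: masked features and opt-outs. We determine how far it extends, for arms with finitely many states (at least three) and a Lipschitz class of actors. Let each training arm stay with known probability $p$ per step, and let $\beta$ be the discount factor. Up to logarithms, the worst-case rate $M^{-1/2}$ is attainable if and only if $p\ge\beta^2$. Below this threshold: (i) with a simulator, the exact exponent is $\operatorname{arccosh}(1/\beta)/(2\operatorname{arccosh}(1/\sqrt p))$, a special case of a formula for every lifetime distribution; (ii) with trajectories only, for birth–death arms with at least four states and stationary actors, it is a strictly smaller ratio of elliptic integrals; (iii) with trajectories and arbitrary arms, our upper and lower exponents converge to $\ln\beta/\ln p$ as the number of states grows.

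## 1 Introduction

In a restless multi-arm bandit (RMAB), a planner divides a budget among $N$ Markov decision processes, called arms (Whittle, 1988). In public health programs the arms are beneficiaries, who join and leave continually. This makes it attractive to train a model once and deploy it on unseen arms.

Zhao et al. (2024) build such a model, PreFeRMAB. Their Proposition 1 bounds its generalization error by $\tilde O((n_{\rm epochs}N)^{-1/2})$, so each additional arm acts as an additional sample. The proposition has two restrictions that their experiments do not share.

The first is that one network must be optimal for every arm. This generally fails when features are masked, as in their Table 1, because arms that look alike may need different actions.

The second is that opt-outs are excluded, and training is assumed to solve every training arm. Their experiments pretrain at an opt-in rate of 0.8, so each arm is seen only briefly.

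We ask what rate is possible when both restrictions are removed. The difficulty is that the value of an actor depends on the long-run behavior of arms that are neither identified by their features nor observed for long.

**Contributions.** We consider finite-state arms and a known lifetime distribution.

- With simulator access, we find the minimax error up to logarithmic factors for *every* lifetime distribution. The upper bound allows arbitrary dynamics and history-dependent actors. The lower bound needs three states and one masked parameter.
- At opt-in rate $p$, the square-root rate survives exactly when $p\ge\beta^2$, with or without a simulator.
- With trajectories only, we find the exact exponent for birth–death arms with at least four states and stationary actors. Below the threshold, it shows that a simulator saves a polynomial factor in the number of arms. For arbitrary $S$-state arms we find the exponent to within $O(1/S)$.
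- With a simulator and stationary actors, we show that removing either restriction alone preserves the square-root rate.

## 2 Related Work

**Pretraining for RMABs and RL.** PreFeRMAB builds on the Lagrangian deep RL method of Killian et al. (2022). Ye et al. (2023) study pretraining over a distribution of MDPs. We know of no earlier minimax rate for a setting in which training environments leave before they can be learned.

**Latent MDPs.** An arm with masked features is a latent MDP. The general guarantees of Kwon et al. (2024) are exponential in the number of latent models, and clustering methods need separation (Kausik et al., 2023). We allow a continuum of models with no separation, and instead hold the numbers of states and actions fixed.

**Populations of parameters.** The closest statistical results are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate the distribution of the biases of $M$ coins from $t$ tosses each, with Wasserstein error $1/t$ or $1/\sqrt{t\log M}$ depending on the regime. Our use of moments follows theirs. Vinayak et al. bound the cost of a degree-$k$ moment by about $e^{k^2/t}$. We need the sharp cost, about $e^{k^2/(2t)}$ for $k\ll t$, and we need it in several variables, because this constant determines our exponent. A recent preprint (arXiv:2612.27957) also finds a phase transition in learning from repeated trials, in a setting where the learner chooses the record lengths.

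**Extrapolation.** Moitra and Saks (2013) and Polyanskiy et al. (2017) use complex analysis for lossy population recovery, and the latter prove a sharp transition away from the parametric rate. Like them, we match a linear estimator with a two-point lower bound. Harmonic measure is the classical measure of the stability of analytic continuation (see Trefethen, 2020), and Appendix C uses Faber-type functions in the manner of Erokhin (1968). For evaluating one policy, $p>\beta^2$ is the familiar variance condition for randomized truncation (see Rhee and Glynn, 2015). We show that no learner can improve this threshold, and we find the rates below it.

## 3 Problem Statement

Arms share $S$ states, $A\ge2$ actions, a start state $s_0$, a discount factor $\beta\in(0,1)$, and known rewards $R(s)\in[0,1]$ and costs $c(a)\in[0,1]$. An arm is a pair $(z,P)$ drawn from an unknown population $\mu$. The feature $z$ is observed and the transition kernel $P$ is not. Because features may be masked, $z$ need not determine $P$.

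An *actor* $\theta$ chooses an action distribution from $z$, a multiplier $\lambda$, and the arm's history. It is *stationary* if it uses only the current state from that history, as in PreFeRMAB. For budget $B$, put $b=B/(N(1-\beta))$ and

$$v(\theta,\lambda;z,P)=\mathbb E\sum_{t\ge0}\beta^t\big(R(s_t)-\lambda c(a_t)\big),$$

$$V(\theta,\lambda)=\lambda b+\mathbb E_\mu v,\qquad J(\theta)=\inf_{0\le\lambda\le\lambda_{\max}}V(\theta,\lambda).$$

This is the objective of Zhao et al., with the empirical distribution of the deployed arms replaced by $\mu$. We keep their regularity assumptions: the class $\Theta$ is a ball in $\mathbb R^d$, and $V$ is $L$-Lipschitz in each argument. The *error* of a learner with output $\hat\theta$ is $\sup_\Theta J-\mathbb EJ(\hat\theta)$.

The learner receives $M$ independent arms. A run of PreFeRMAB meets at most $M=n_{\rm epochs}N$. Each arm allows $T$ steps before opting out, where the lifetimes $T\in\{0,1,\dots,\infty\}$ are i.i.d., independent of the arms, and have a known distribution. As in PreFeRMAB, the budget is not enforced in training. We consider two kinds of access.

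- **Simulator:** at each step the learner names $(s,a)$ and sees $s'\sim P(\cdot\mid s,a)$.
- **Trajectories:** the arm starts at $s_0$ and the learner names only actions.

The *opt-in rate* is $p\in(0,1)$ if $\Pr(T\ge t)$ is within constant factors of $p^t$. Retaining arms with probability $q$ after each epoch of $\tau$ steps gives $p=q^{1/\tau}$.

**We seek the minimax error.** Upper bounds hold for every problem of the stated type. Lower bounds use $\Theta=[-1,1]$, $L=\lambda_{\max}=1/(1-\beta)$ and any fixed $b\in(0,1/2]$. They hold for adaptive learners that know the lifetimes in advance and may output any actor.

The notation $\tilde O(\delta)$, $\tilde\Omega(\delta)$, $\tilde\Theta(\delta)$ hides factors $C\log^C(2/\delta)$, where $C$ depends on the fixed problem parameters, including $S$, $A$ and $\beta$. Our results concern samples, and we make no claim about running time.

## 4 Minimax Rates for Pretrained RMABs

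### 4.1 Key Ideas

**Lifetimes limit which moments are visible:** An experiment of $t$ steps sees only polynomials of degree at most $t$ in $P$. We compute both how much degree $k$ contributes to the value and how well it can be estimated.

**Counts replace importance weights:** The probability of a path depends on $P$ only through its transition counts. Polynomially many experiments therefore evaluate all actors at once.

**Each exponent is a harmonic measure:** Discounting evaluates a generating function at the point $1/\beta$. That function is bounded on an inner set and can be estimated on an outer curve. Our three exponents correspond to a segment inside an ellipse, a segment inside a circle, and the unit disc inside a circle.

### 4.2 Multi-arm Generalization with a Simulator

Let $\eta=\operatorname{arccosh}(1/\beta)$, and define

$$\rho_{t,k}=\prod_{i=0}^{k-1}\frac{t-i}{t+1+i},\qquad \rho_{\infty,k}=1,\qquad I_k=\mathbb E\,\rho_{T,k},$$

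$$\varepsilon_M=\max_{k\ge0}\;e^{-k\eta}\min\big\{1,(MI_k)^{-1/2}\big\}.$$

**Proposition 1.** *Let $S\ge3$. With simulator access, the minimax error is $\tilde\Theta(\varepsilon_M)$, with constants independent of the lifetime distribution. At a fixed opt-in rate $p$, this is $\tilde\Theta(M^{-1/2})$ if $p\ge\beta^2$, and otherwise $\tilde\Theta(M^{-\alpha_{\rm sim}})$, where*

$$\alpha_{\rm sim}=\frac{\operatorname{arccosh}(1/\beta)}{2\operatorname{arccosh}(1/\sqrt p)}<\frac12 .$$

The proof is in Appendix B. The factor $e^{-k\eta}$ is the weight of degree $k$ in the value, and $I_k$ is the information that one arm carries about that degree.

Zhao et al. observe that, for the same amount of data, more unique arms give better performance. Proposition 1 shows where this stops in the worst case. Lowering $p$ yields a constant factor more unique arms for the same data, but below $\beta^2$ it also lowers the exponent. If every arm stays exactly $T$ steps, then $\varepsilon_M\ge e^{-(T+1)\eta}$ however many arms there are.

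### 4.3 Multi-arm Generalization from Trajectories

A beneficiary cannot be reset to a chosen state, so field data consist of trajectories. Call an arm *birth–death* if its states lie on a line and each transition moves at most one position, as in a ladder of engagement levels.

**Proposition 2.** *Let $S\ge4$ and $p<\beta^2$. For birth–death arms, stationary actors and trajectory access, the minimax error is $\tilde\Theta(M^{-\alpha_{\rm bd}})$, where*

$$\alpha_{\rm bd}=\int_\beta^1\frac{du}{\sqrt{(1-u^2)(u^2-p^2)}}\Bigg/\int_p^1\frac{du}{\sqrt{(1-u^2)(u^2-p^2)}} .$$

*Moreover, $\ln\beta/\ln p<\alpha_{\rm bd}<\alpha_{\rm sim}$.*

The lower bound of Proposition 1 also uses birth–death arms and stationary actors. The gap between $\alpha_{\rm bd}$ and $\alpha_{\rm sim}$ is therefore due to the kind of access alone.

**Proposition 3.** *Let $S\ge3$, with arbitrary arms and trajectory access. If $p\ge\beta^2$, the minimax error is $\tilde\Theta(M^{-1/2})$. If $p<\beta^2$, it is $\tilde O(M^{-\alpha_\infty})$ and $\tilde\Omega(M^{-\alpha_S})$, where*

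$$\alpha_\infty=\frac{\ln\beta}{\ln p},\qquad \alpha_S=\alpha_\infty+\frac{\ln4}{(S-2)\ln(1/p)} .$$

Both propositions are proved in Appendix C. The exponent $\alpha_\infty$ results from ignoring all rewards beyond the longest observed lifetime. With many states, no learner does much better from trajectories, whereas $\alpha_{\rm sim}$ does not depend on $S$.

The lower bounds do not rely on the Lagrangian relaxation. With one extra state, they also hold for the true reward under a hard budget, measured per unit of budget (Remark 1).

### 4.4 Both Restrictions Matter

Masking alone is harmless, since $T=\infty$ gives $\varepsilon_M=M^{-1/2}$. The next result covers opt-outs alone and is proved in Appendix D.

**Proposition 4.** *Suppose the actors are stationary and one $\theta^*\in\Theta$ maximizes $v(\cdot,\lambda;z,P)$ for every $\lambda$ and every arm in the population. With simulator access, error $\tilde O(M^{-1/2})$ is attainable at every opt-in rate $p>0$.*

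## 5 Numerical Evaluation

The table evaluates the exponents at a per-step opt-in rate of $p=0.8$. These are values of the formulas, not experiments.

| $\beta$ | Simulator | Trajectories, birth–death | Trajectories, $S\to\infty$ |
|---|---|---|---|
| $\le0.894$ | 0.500 | 0.500 | 0.500 |
| 0.90 | 0.485 | 0.482 | 0.472 |
| 0.95 | 0.336 | 0.318 | 0.230 |
| 0.99 | 0.148 | 0.136 | 0.045 |

At $\beta=0.99$, worst-case error $\varepsilon$ requires about $\varepsilon^{-6.8}$, $\varepsilon^{-7.4}$ and $\varepsilon^{-22}$ arms respectively, in place of $\varepsilon^{-2}$.

## 6 Conclusion

With masked features, the square-root rate of multi-arm generalization extends to opt-in rates $p\ge\beta^2$ and no further. Below that threshold we have found the exact exponent for simulators, and for stationary actors trained on birth–death trajectories. The exact trajectory exponent for arbitrary arms with a fixed number of states remains open.

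## Ethical Statement

We assume that lifetimes are independent of dynamics. In a real program, people who leave early may differ from those who stay, and our upper bounds do not correct for that bias.

## A Common Lemmas

The constant $C$ may change between appearances, and $\operatorname{poly}(t)$ means $C(t+1)^C$.

An unbiased estimator that needs $t$ steps can be used despite opt-outs. Return $0$ if the arm leaves early, and otherwise divide the estimate by $\Pr(T\ge t)$. This preserves the mean and divides the second moment by $\Pr(T\ge t)$.

**Lemma 1.** *Let $M^{-1/2}\le\delta\le1$, and let $f_1,\dots,f_m$ be functions of $P$, with $m\le C\log^C(2/\delta)$. Suppose each $f_j$ has an unbiased one-arm estimator $\hat f_j$ with second moment at most $K_j$. Suppose that for each $(\theta,\lambda,z)$ there are known coefficients $\kappa_j$ such that, uniformly over the arms considered,*

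$$\Big|v-\sum_j\kappa_jf_j\Big|=\tilde O(\delta),\qquad \kappa_j^2K_j\le M\cdot\tilde O(\delta^2).$$

*Then error $\tilde O(\delta)$ is attainable.*

*Proof.* Give each arm a uniformly random index $j$ and run experiment $j$. The statistic $m\kappa_j\hat f_j$ has mean within $\tilde O(\delta)$ of $\mathbb E_\mu v$ and second moment $M\cdot\tilde O(\delta^2)$. The same data serve every $(\theta,\lambda)$.

Take $\delta$-nets of $\Theta$ and $[0,\lambda_{\max}]$, giving at most $(C/\delta)^{d+1}$ pairs. Split the arms into $C\log(2/\delta)$ batches and take the median of the batch means. (If there are fewer arms than batches, then $\delta\ge1/C$ and there is nothing to prove.) By the Chebyshev, Hoeffding and union bounds, with probability $1-\delta$ this estimates $V$ within $\tilde O(\delta)$ at every pair.

Output the net point whose estimated minimum over $\lambda$ is largest. The claim follows because $V$ is Lipschitz and bounded. ∎

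For a table $n=(n(s,a,s'))$ of counts with total $|n|$, put

$$P^n=\prod P(s'\mid s,a)^{n(s,a,s')},\qquad \psi_n(P)=P^n/\max_{P'}(P')^n .$$

The maximum is attained at the empirical kernel of $n$. There are at most $\operatorname{poly}(t)$ tables with $|n|\le t$. We use a standard fact from the method of types: $t$ draws from the empirical distribution of a sample of size $t$ reproduce its counts with probability at least $1/\operatorname{poly}(t)$.

**Lemma 2.** *For any actor, the expected payoff $u_t(P)=\mathbb E[R(s_t)-\lambda c(a_t)]$ equals $\sum_n\kappa_n\psi_n(P)$, with known $|\kappa_n|\le1+\lambda_{\max}$. The sum is over the count tables of $(t+1)$-step paths from $s_0$. Each such $\psi_n$ has an unbiased estimator, bounded by $\operatorname{poly}(t)$, from a trajectory of $t+1$ steps.*

*Proof.* Under any actor, the probability of table $n$ is a known multiple of $\psi_n(P)$. The multiple is at most $1$, because the probability is at most $1$ for every kernel. Grouping paths by their tables gives the first claim.

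For the second, let $n(s,a)$ and $n(s)$ be the marginal counts, and play $a$ in $s$ with probability $n(s,a)/n(s)$. Table $n$ then occurs with probability $q_n\psi_n(P)$, where $q_n$ is its probability under the empirical kernel. Its indicator divided by $q_n$ is unbiased. It remains to show $q_n\ge1/\operatorname{poly}(t)$, which is a classical fact (compare Whittle, 1955).

Under the empirical kernel, generate in advance the i.i.d. exits $(a,s')$ from each state. Fix one path with table $n$, ending at $s_e$. With probability at least $1/\operatorname{poly}(t)$, the following holds for every $s$ with $n(s)>0$: the first $n(s)$ exits have the right counts, and the last of them equals the fixed path's last exit from $s$.

Follow these finite lists from $s_0$ until stuck. By degree counting, this happens at $s_e$, and the unused exits form a balanced multigraph that avoids $s_e$. If a state has an unused exit, then its last exit is unused, so the state it leads to also has an unused exit. But following last exits leads to $s_e$, a contradiction. Hence all exits are used, and the trajectory has table $n$. ∎

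All our lower bounds use a *waiting arm*. It stays at $s_0$, earning nothing, until it is activated at cost $1$. It then enters a chain on which actions have no effect and which depends on a hidden parameter $x$. Let $w(x)$ be the discounted reward from activation in round $0$. Surplus states are unused, and surplus actions copy the active one.

**Lemma 3.** *Give $x$ a reference distribution, and let $|f|\le1$ and $\mathbb Ef(x)=0$. Let $\mathcal O$ be an observation from which all interaction with one arm can be simulated. If*

$$M\,\mathbb E\big[(\mathbb E[f\mid\mathcal O])^2\big]\le b^2/4,$$

*then every learner has error at least $\tfrac b2|\mathbb E[fw]|$ on one of two populations, against a class of stationary actors.*

*Proof.* Assume $\Delta=\mathbb E[fw]>0$ and put $\bar w=\mathbb Ew$. In population $\zeta\in\{\pm1\}$, the feature $z$ is a uniform sign and $x$ has density $1+\zeta zf$ relative to the reference. Against the null population $\zeta=0$, the likelihood ratio of $(z,\mathcal O)$ is $1+\zeta z\,\mathbb E[f\mid\mathcal O]$. The $\chi^2$ divergence for $M$ arms is thus at most $e^{b^2/4}-1\le b^2$. Each data distribution is within total variation $b/2$ of the null, so the two are within $b$ of each other.

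For an actor, let $q_z=\mathbb E[\beta^{\text{activation round}}\mid z]$. Then

$$V=\lambda b+\tfrac12\sum_{z=\pm1}q_z(\bar w+\zeta z\Delta-\lambda),$$

less the charge for any further activations. Every $q_z\in[0,1]$ is realized by a stationary activation probability. Let actor $\theta\in[-1,1]$ have $q_z=b(1+\theta z)$ and make no further activations. Its value is $b\bar w+b\theta\zeta\Delta$ for every $\lambda$. So $V$ is $L$-Lipschitz and $\sup_\Theta J=b\bar w+b\Delta$.

For any actor, taking $\lambda=\bar w$ gives $J\le b\bar w+\zeta\Delta(q_1-q_{-1})/2$. Averaged over $\zeta$ and the data, the last term is at most $b\Delta/2$, by the total variation bound. ∎

**Remark 1 (hard budgets).** Add an absorbing state that captures arms not activated in round $0$. Deploy on $N\ge16$ independent arms with an integer budget $B\le N/2$, and let $N_+$ count the arms with $z=\zeta$. Activating those first earns

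$$B\bar w+\Delta\,\mathbb E[2\min(N_+,B)-B]\ge B\bar w+B\Delta(1-N^{-1/2}).$$

Here we used $\min(N_+,B)\ge\frac{2B}N\min(N_+,\frac N2)$ and $\mathbb E|N_+-\frac N2|\le\frac12\sqrt N$. The total variation above is at most $1/2$, so any learned joint policy earns at most $B\bar w+B\Delta/2$ on average over $\zeta$. Its loss is at least $B\Delta/4$.

## B Proof of the Simulator Rate

Let $W_t$ be the random walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Then $\Pr(W_t=k)=4^{-t}\binom{2t}{t+k}$, so $\rho_{t,k}=\Pr(W_t=k)/\Pr(W_t=0)$. Since $\mathbb Ee^{2\eta W_1}=\beta^{-2}$,

$$\Pr(W_t=k)\le\rho_{t,k}\le(2t+1)\Pr(W_t=k)\le(2t+1)\beta^{-2t}e^{-2k\eta}.\tag{1}$$

Also $1-\rho_{t,k}\le k^2/(t+1)$, so $\rho_{2k^2,k}\ge1/2$.

Index the rows $(s,a)$ of $P$ by $j$. Let $\nu$ make the rows independent and uniform on the simplex. For each row take orthonormal polynomials graded by degree, and form their products. Such a basis element $g$ has row degrees $k_j$ and total degree $k=\sum_jk_j$. The next lemma is the known spectrum of the Bernstein–Durrmeyer operator (Derriennic, 1985).

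**Lemma 4.** *Let $X$ be the count table from $t_j$ draws of each row $j$, and let $\hat g(X)=\mathbb E_\nu[g(P)\mid X]$. Then $\mathbb E[\hat g\mid P]=\sigma^2g(P)$ and $\mathbb E_\nu\hat g^2=\sigma^2$, where*

$$C^{-1}\prod_j\rho_{t_j,k_j}\le\sigma^2\le\prod_j\rho_{t_j,k_j}.$$

*Proof.* By independence it suffices to treat one row $q$. The operator $g\mapsto\mathbb E[\hat g\mid q]$ is self-adjoint. The posterior mean of a degree-$k$ monomial $\prod_sq_s^{i_s}$ is

$$\frac{\prod_s(X_s+1)\cdots(X_s+i_s)}{(t+S)\cdots(t+S+k-1)}.$$

By the factorial moments of the multinomial, its expectation given $q$ is the same monomial times $\sigma^2=\prod_{i<k}\frac{t-i}{t+S+i}$, plus terms of lower degree. For $g$ orthogonal to all lower degrees, self-adjointness removes those terms. Then $\mathbb E_\nu\hat g^2=\mathbb E_\nu[g\hat g]=\sigma^2$.

If $k>t$, both $\sigma^2$ and $\rho_{t,k}$ vanish. Otherwise their ratio is $\prod_{i=1}^{S-1}\frac{t+i}{t+k+i}\in[2^{1-S},1]$. ∎

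**Upper bound.** Under $\nu$, the table $X$ is uniform on at most $\operatorname{poly}(t)$ values, where $t=\sum_jt_j$. Hence, when $\sigma>0$, the unbiased estimator $\hat g/\sigma^2$ of $g(P)$ is bounded by $\operatorname{poly}(t)/\sigma$. Taking $t_j=2k_j^2$ shows that

$$\|g\|_\infty\le\operatorname{poly}(k).\tag{2}$$

We next choose the draws to suit the lifetimes. We have

$$I_k\le\sum_{\tau<2k^2}\Pr(T\ge\tau)\rho_{\tau,k}+2\Pr(T\ge2k^2)\rho_{2k^2,k},$$

so some $\tau\le2k^2$ satisfies $\Pr(T\ge\tau)\rho_{\tau,k}\ge I_k/\operatorname{poly}(k)$.

A walk with $W_\tau=k$ visits the levels $k_1,k_1+k_2,\dots$ in order. By a union bound over the visit times, some split $\tau=\sum_jt_j$ has

$$\prod_j\Pr(W_{t_j}=k_j)\ge\Pr(W_\tau=k)/\operatorname{poly}(\tau).$$

By (1), this split gives $\sigma^2\ge\rho_{\tau,k}/\operatorname{poly}(k)$. After correcting for opt-outs, and provided $I_k>0$,

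$$g\text{ has an unbiased one-arm estimator with second moment at most }\operatorname{poly}(k)/I_k.\tag{3}$$

Now we expand the value. If $n$ has row totals $t_j$ and $|n|=t$, then $\psi_n(P)$ is $\Pr(X=n\mid P)$ times a constant of size at most $\operatorname{poly}(t)$. By Cauchy–Schwarz, Lemma 4 and (1),

$$|\langle\psi_n,g\rangle_\nu|\le\operatorname{poly}(t)\,\big|\mathbb E_\nu[\mathbf 1_{X=n}\,\hat g]\big|\le\operatorname{poly}(t)\,\sigma\le\operatorname{poly}(t)\,\beta^{-t}e^{-k\eta}.$$

Let $H=\lceil\ln(2/\varepsilon_M)/\ln(1/\beta)\rceil$. The polynomial $\sum_{t<H}\beta^tu_t$ is within $C\varepsilon_M$ of $v$. It lies in the span of the $\operatorname{poly}(H)$ basis elements of degree at most $H$. By Lemma 2 and the last display, its coefficient on an element of degree $k$ is at most $\operatorname{poly}(H)e^{-k\eta}$ in absolute value.

Drop the elements with $MI_k<1$. For these, $e^{-k\eta}\le\varepsilon_M$, so by (2) the loss is $\tilde O(\varepsilon_M)$. For the remaining elements, $e^{-2k\eta}/I_k\le M\varepsilon_M^2$. The term $k=0$ gives $\varepsilon_M\ge M^{-1/2}$. By (3), Lemma 1 applies with $\delta=\varepsilon_M$.

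**Lower bound.** Let a waiting arm enter a two-state chain that keeps its state with probability $(1+x)/2$. The entry state has reward $1$ and the other has reward $0$. This is a three-state birth–death arm, with

$$w(x)=\frac{\beta}{2(1-\beta)}+\frac{\beta}{2(1-\beta x)}.$$

Take $x$ uniform on $[-1,1]$. Let $\mathcal O$ consist of $T$ and $T$ tosses of a coin of bias $(1+x)/2$. These answer all simulator queries.

For $k\ge1$, let $\ell_k$ be the Legendre polynomial, which has mean zero and satisfies $|\ell_k|\le1$. Put

$$f=\tfrac b2\min\{1,(MI_k)^{-1/2}\}\,\ell_k .$$

Lemma 4, for one row with two outcomes, gives $\mathbb E(\mathbb E[\ell_k\mid\mathcal O])^2\le I_k$. So Lemma 3 applies.

Two standard integrals for the Legendre function of the second kind (Whittaker and Watson, 1927, Chapter 15) give

$$\frac12\int_{-1}^1\frac{\ell_k(x)\,dx}{\cosh\eta-x}=\int_0^\infty\frac{du}{(\cosh\eta+\sinh\eta\cosh u)^{k+1}}\ge\frac{e^{-(k+1)\eta}}{k+1}.$$

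The inequality uses $\cosh\eta+\sinh\eta\cosh u\le e^{\eta+u}$. The left side equals $2\,\mathbb E[\ell_kw]$, so the error is at least

$$\frac{e^{-k\eta}}{C(k+1)}\min\{1,(MI_k)^{-1/2}\}.$$

Choose the $k$ that attains $\varepsilon_M$. It satisfies $k\le\eta^{-1}\ln(1/\varepsilon_M)$. If it is $0$, use $k=1$ instead, which loses only a constant because $I_1\le1$.

**Opt-in rate $p$.** Since $\rho_{t,k}$ is nondecreasing in $t$, summation by parts shows that $I_k$ is within constant factors of $\sum_tp^t\rho_{t,k}$. Put $\xi=\operatorname{arccosh}(1/\sqrt p)$. The generating function of the walk's first passage to $1$, evaluated at $p$, solves $\phi=p(1+\phi)^2/4$. So it equals $e^{-2\xi}$, and

$$\sum_tp^t\Pr(W_t=k)=e^{-2k\xi}/\sqrt{1-p}.$$

This identity, its derivative in $p$, and (1) give

$$C^{-1}e^{-2k\xi}\le I_k\le C(k+1)e^{-2k\xi}.$$

If $p\ge\beta^2$, then $\xi\le\eta$ and $\varepsilon_M=\Theta(M^{-1/2})$. Otherwise $k=\lceil\ln M/(2\xi)\rceil$ attains the maximum up to logarithms, and $\varepsilon_M=\tilde\Theta(M^{-\eta/(2\xi)})$. This proves Proposition 1. ∎

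## C Proof of the Trajectory Rates

We may assume that $M$ is large. Put $H=\lceil\ln M/\ln(1/p)\rceil$, and let $\delta=M^{-\alpha}$ with $0<\alpha\le1/2$. By Lemmas 1 and 2, error $\tilde O(\delta)$ is attainable whenever there are known weights $g_t$ with

$$\Big|v-\sum_{t\le H}g_tu_t\Big|=\tilde O(\delta),\qquad g_t^2p^{-t}\le CM\delta^2.\tag{4}$$

The weights $g_t=\beta^t$ satisfy (4) with $\alpha=\min\{1/2,\alpha_\infty\}$. This proves the upper bounds of Proposition 3. Its lower bound for $p\ge\beta^2$ follows from Proposition 1, since a simulator can produce trajectories. From now on $p<\beta^2$.

**Rings.** Let $E$ be a real segment inside the disc $|x|<r$. Let $\omega$ be the harmonic function on the ring between them that equals $0$ on $E$ and $1$ on $|x|=r$. There is a conformal map $\Phi$ of this ring onto an annulus with $|\Phi|=e^{\gamma\omega}$, for some $\gamma>0$.

Fix a real point $x_0$ of the ring and normalize $\Phi(x_0)>0$. By uniqueness, $\Phi$ commutes with conjugation. It extends continuously to each side of $E$. By reflection, it extends analytically past a circle $|x|=r'>r$, on which $|\Phi|\ge e^\gamma$.

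**The exponent.** Take $E=[-1,1]$, $r=p^{-1/2}$ and $x_0=1/\beta$. By the Schwarz–Christoffel formula, the integral

$$\int_1^x\frac{dy}{\sqrt{(y^2-1)(1-p^2y^2)}}$$

maps the upper half-plane onto a rectangle. Its real part, divided by its value at $1/p$ and extended by symmetry, is a bounded function $U$. This function equals $0$ on $E$, equals $1$ on the real set $|x|\ge1/p$, and is harmonic elsewhere.

The inversion $x\mapsto1/(p\bar x)$ swaps these two sets and fixes the circle $|x|=r$ pointwise. So $U=1/2$ on that circle, and $U=\omega/2$ in the ring. Substituting $u=1/y$ gives

$$\omega(x_0)/2=\alpha_{\rm bd}.\tag{5}$$

The strong maximum principle gives

$$\frac{\ln x_0}{\ln r}<\omega(x_0)<\frac{\operatorname{arccosh}x_0}{\operatorname{arccosh}r}.$$

For the left inequality, compare $\omega$ with $\ln|x|/\ln r$ on $1<|x|<r$. For the right one, use the Green function $\ln|x+\sqrt{x^2-1}|$, which is at least $\operatorname{arccosh}r$ on $|x|=r$, with equality only at $\pm r$. These are the inequalities in Proposition 2.

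**Upper bound for birth–death arms.** Keep this ring, and put $k=\lceil\ln M/(2\gamma)\rceil$ and $\delta=M^{-\alpha_{\rm bd}}$. Then $e^{\gamma k}\asymp\sqrt M$ and, by (5), $\Phi(x_0)^k\asymp1/\delta$.

A stationary actor induces a tridiagonal stochastic matrix $Q$. Its characteristic polynomial is that of the symmetric matrix with the same diagonal and off-diagonal entries $\sqrt{Q_{i,i+1}Q_{i+1,i}}$. So its eigenvalues lie in $E$.

Let $\Gamma$ be the curve at distance $k^{-2}$ from $E$. On $\Gamma$, Cramer's rule gives $\|(yI-Q)^{-1}\|\le Ck^{2S}$. Comparison with the Green function gives $\omega\le C/k$ there, so $|\Phi^k|\le C$. For $|x|<r'$, define

$$F(x)=\frac1{2\pi i}\oint_{|y|=r'}\frac{\Phi(y)^k}{y-x}\,dy .$$

Shrinking the contour to $\Gamma$ shows that $F=\Phi^k+O(1)$ at $x_0$ and on $|x|=r$. It also shows that

$$F(Q)=\frac1{2\pi i}\oint_\Gamma\Phi(y)^k(yI-Q)^{-1}dy=O(k^{2S}).$$

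The function

$$g(x)=\frac{1-F(x)/F(x_0)}{1-\beta x}=\sum_{t\ge0}g_tx^t$$

is analytic for $|x|<r'$, because its numerator vanishes at $x_0$. On $|x|=r$ it is bounded by $C\delta\sqrt M$. Cauchy's estimate gives $|g_t|\le C\delta\sqrt M\,p^{t/2}$, and therefore $\sum_{t>H}|g_t|\le C\delta$. Finally,

$$(I-\beta Q)^{-1}-g(Q)=(I-\beta Q)^{-1}F(Q)/F(x_0)=\tilde O(\delta).$$

Applying these matrices to the vector of expected one-step payoffs and reading coordinate $s_0$ gives (4).

**Lower bounds.** Fix $h\ge1$. Let a waiting arm enter a cycle $1\to2\to\dots\to h$. From state $h$ it returns to $1$ with probability $x$ and is otherwise absorbed. State $1$ has reward $1$ and all other states have reward $0$. The arm has $h+2$ states, and it is birth–death when $h=2$.

Take $x$ uniform on $[0,1]$, and use the ring with

$$E=[0,1],\qquad r=p^{-h/2},\qquad x_0=\beta^{-h}.$$

Then $w(x)=\beta x_0/(x_0-x)$.

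Put $f_0(x)=-\frac1\pi\operatorname{Im}\big[\Phi(x+i0)^{-k}\big]$ on $E$, so that $|f_0|\le1/\pi$. Apply Cauchy's formula to $\Phi^{-k}$ between $E$ and the circle of radius $r'$. For $|y|\le r$ and $y\notin E$, this gives

$$\int_0^1\frac{f_0(x)}{y-x}\,dx=\Phi(y)^{-k}+O(e^{-\gamma k}).\tag{6}$$

On $|y|=r$ the right side is $O(e^{-\gamma k})$. The Laurent coefficients of the left side are the moments of $f_0$, so $|\int x^jf_0|\le Ce^{-\gamma k}r^j$.

Let $f=f_0-\int f_0$ and $m_j=\int x^jf$. Then $|f|\le1$ and $\mathbb Ef=0$. The moment bound and (6) at $y=x_0$ give

$$|m_j|\le\min\{1,Ce^{-\gamma k}r^j\},\qquad\mathbb E[fw]=\beta x_0\,e^{-\gamma k\omega(x_0)}+O(e^{-\gamma k}).$$

Let $G$ be the number of returns before absorption. A trajectory makes at most $T'=\lfloor T/h\rfloor$ exits from state $h$, so we may take $\mathcal O=(T,\min\{G,T'\})$. We have $\Pr(T'\ge j)\le Cr^{-2j}$ and $\Pr(G\ge j\mid x)=x^j$. Hence

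$$\begin{aligned}\mathbb E(\mathbb E[f\mid\mathcal O])^2&=\mathbb E\Big[\sum_{j<T'}(j+1)(j+2)(m_j-m_{j+1})^2+(T'+1)m_{T'}^2\Big]\\&\le C\sum_{j\ge0}(j+1)^2\min\{r^{-2j},e^{-2\gamma k}\}\le Ck^3e^{-2\gamma k}.\end{aligned}$$

Choose $k=\lceil(\ln M+4\ln\ln M)/(2\gamma)\rceil$. Lemma 3 applies for large $M$. Since $\omega(x_0)<1$, it gives error $\tilde\Omega(M^{-\omega(x_0)/2})$.

For $h=2$, the map $x\mapsto x^2$ carries the ring of (5) onto this one, matching the boundaries and the marked points. So $\omega(x_0)/2=\alpha_{\rm bd}$, which completes Proposition 2.

For general $h$, compare $\omega$ with the Green function $\operatorname{arccosh}(|x|+|x-1|)$ of $[0,1]$:

$$\frac{\omega(x_0)}2\le\frac{\operatorname{arccosh}(2x_0-1)}{2\operatorname{arccosh}(2r-1)}\le\frac{\ln(4x_0)}{2\ln r}=\alpha_\infty+\frac{\ln4}{h\ln(1/p)}.$$

Taking $h=S-2$ completes Proposition 3. ∎

## D Proof of the Rate When One Actor Is Optimal for Every Arm

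Fix $\lambda$ and an arm. Write $v_\theta$ for the value, $Q_\theta$ for the induced transition matrix, and $D_\theta=\det(I-\beta Q_\theta)\in[(1-\beta)^S,2^S]$. By Cramer's rule, $D_\theta$ and $D_\theta v_\theta$ are polynomials in $P$ of degree at most $S$, with known bounded coefficients.

Every monomial of degree at most $2S$ is the probability of an event determined by at most $2S$ simulator calls. So the procedure of Lemma 1 estimates

$$Z(\theta',\theta,\lambda)=\mathbb E_\mu\big[D_{\theta'}D_\theta(v_{\theta'}-v_\theta)\big]$$

within $\delta=\tilde O(M^{-1/2})$, uniformly over $M^{-1/2}$-nets, with probability $1-M^{-1/2}$. Let $\hat\theta$ minimize the estimate of $\max_{\theta',\lambda}Z(\theta',\cdot,\lambda)$ over the net.

Let $\theta^\circ$ be the net point nearest to $\theta^*$. The difference $v_{\theta^*}-v_{\theta^\circ}$ is nonnegative and has mean at most $C\delta$. Since $v_{\theta'}\le v_{\theta^*}$, we get $Z(\theta',\theta^\circ,\lambda)\le C\delta$ for all $\theta'$ and $\lambda$. By the choice of $\hat\theta$, every $\lambda$ in the net then satisfies

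$$C\delta\ge Z(\theta^\circ,\hat\theta,\lambda)\ge(1-\beta)^{2S}\big(V(\theta^*,\lambda)-V(\hat\theta,\lambda)\big)-C\delta .$$

Lipschitz continuity extends the bound to every $\lambda$, so $J(\theta^*)-J(\hat\theta)\le C\delta$. The failure event adds at most $CM^{-1/2}$ to the error, which proves Proposition 4. ∎
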